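# Page-based Ad Allocation with Up to $k\ge 2$ Advertisers per Page and Capacity Ratio $r$: The Optimal Randomized Ratio Is $1-\frac1e-\Theta(\min\{k,r\}/r^2)$

Claude

*Autonomous unpublished manuscript*

In page-based ad allocation, pages arrive online, each page is filled with one of its feasible configurations of ads, and each advertiser values her best impressions up to her capacity. Korula, Mirrokni and Yan proved a competitive ratio of $1-\frac1e-o(1)$ as the capacity ratio grows. Their algorithm is deterministic, so its $o(1)$ term is at least of order $1/r$ when a page can use a $1/r$ fraction of a capacity.

We determine the best possible $o(1)$ term up to absolute constant factors. Suppose that a configuration serves at most $k$ advertisers and uses at most a $1/r$ fraction of each capacity, for known integers $k\ge2$ and $r\ge1$. Then the optimal randomized ratio against an oblivious adversary is $1-\frac1e-\Theta(\min\{k,r\}/r^2)$. For pages of constant size the loss thus drops from order $1/r$ to order $1/r^2$, and it never vanishes. The algorithms allow arbitrary nonnegative weights and arbitrary page constraints, while the hard instances have unit weights. When $k$ is unrestricted, randomization does not help, and the optimal ratio is exactly $1-(1+1/r)^{-r}$. The constants in the $\Theta(\cdot)$ are explicit but far apart.

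## 1. INTRODUCTION

A publisher who sells display ads by contract has to fill several slots whenever a user opens a page. These decisions are coupled: competitors may have to be kept apart, some ads run only together, and the value of an ad may depend on its neighbors. Korula, Mirrokni and Yan [KMY] modeled this as the online choice of one configuration per page; see also the journal version [Devanur et al. 2016]. Their main result, Theorem 4.1 of [KMY], concerns the dependent-value model PA-Dep. It gives the ratio $1-\frac1e-o(1)$ for large capacity ratios, and $\frac12$ for unit capacities.

The constant $1-\frac1e$ cannot be raised, even for one slot per page [Karp et al. 1990]. What can be improved is the loss caused by finite capacities. With one slot and unit weights, randomization removes this loss entirely. We ask how much of it can be removed for whole pages, and find that the answer depends on how the page size compares with the capacity ratio.

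### 1.1. Problems and Results

A finite set $A$ of advertisers, with positive integer capacities $n_a$, is known in advance. Each arriving page reveals a finite nonempty family of *configurations*, and one must be chosen immediately. A configuration $C$ gives advertiser $a$ a possibly empty set $C_a$ of slots, each with a nonnegative weight. The value of $a$ is the sum of the $n_a$ largest weights she receives (*free disposal*). We write ALG and OPT for the total value of the algorithm and of the best offline choice. The input is fixed in advance, and an algorithm is $\rho$-competitive if $\mathbb E[\mathrm{ALG}]\ge\rho\cdot\mathrm{OPT}$ on every input.

PA-Dep is a special case. There the slots in $C_a$ split a value share equally, the families are downward closed with respect to advertisers, and the shares are cross-monotonic. Our algorithms need none of these conditions, and our hard instances satisfy all of them.

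An instance has *capacity ratio at least $r$* if $|C_a|\le n_a/r$ for all $C$ and $a$. It has *type $(r,k)$* if, in addition, each configuration serves at most $k$ advertisers. Let $\rho^*(r,k)$ be the supremum of the ratios that randomized algorithms knowing $r$ and $k$ achieve on instances of type $(r,k)$.

**THEOREM 1.1.** *For all integers $r\ge1$ and $k\ge2$,*
$$10^{-9}\cdot\frac{\min\{k,r\}}{r^2}\;\le\;1-\frac1e-\rho^*(r,k)\;\le\;4\cdot10^{16}\cdot\frac{\min\{k,r\}}{r^2}.$$
*The right inequality also holds for $k=1$. The left inequality already holds for PA-Dep instances with unit weights and at most $k$ slots per page.*

Let $\rho_r=1-(1+1/r)^{-r}=1-\frac1e-\frac1{2er}+O(r^{-2})$. No deterministic algorithm beats $\rho_r$, even for $k=1$ [Kalyanasundaram and Pruhs 2000]. Thus randomization improves the order of the loss exactly when $k=o(r)$. This includes pages of constant size, the regime that motivates [KMY]. The improvement is asymptotic, and we have not optimized the constants. For very large pages we obtain the exact ratio.

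**THEOREM 1.2.** *Let $r\ge1$ be an integer. A deterministic algorithm is $\rho_r$-competitive on all instances with capacity ratio at least $r$. For every $k\ge2$,*
$$\rho^*(r,k)\le\rho_r+\frac1k+\sqrt{\frac{\ln k}{2k}}.$$
*Hence, with unrestricted pages, the optimal randomized ratio is exactly $\rho_r$.*

Both algorithmic guarantees carry over to submodular welfare maximization (SWM) with online bidders, under the corresponding limits on bundles (Section 6).

### 1.2. Algorithm and Technique

Our main algorithm, PD-Tour, handles a page as follows.

1. It runs a deterministic primal-dual rule $m$ times, counting each choice as a $1/m$ fraction of the page.
2. It picks one of these $m$ candidates by a knockout tournament, whose matches are decided by online vector balancing.

The tournament keeps the number of slots an advertiser receives over any interval of pages within about $\sqrt k/r$ of its fractional value, relative to her capacity. Such an error matters only when she is that close to being full, so it costs about $k/r^2$.

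Weights are the main difficulty. An advertiser's value depends on the number of her slots above every weight threshold, and these slots need not form an interval in time. We therefore measure, for each threshold, how far they are from an interval. The rounding error grows with this *disorder* only at a small rate. Disorder arises when a light slot follows a heavy one, and each such event leaves slack in the primal-dual analysis. We design the discounts so that this slack pays for the extra error. This is why Theorem 1.1 has no logarithmic factors.

For the lower bound, advertisers are repeatedly bundled into random blocks that are served together. We show that every algorithm then lets their loads spread by $\Omega(\sqrt{\min\{k,r\}})$ slots.

### 1.3. Related Work

Free disposal and exponentially weighted discounts are due to Feldman et al. [2009], and were extended to pages in [KMY] and [Devanur et al. 2016]. We use the standard decomposition of value into weight levels from the latter. Fractional configuration allocation is treated by Feng and Niazadeh [2022], whose rounding loses $O(\sqrt{\log n/n})$ at minimum capacity $n$; see also [Niazadeh and Udwani 2026]. The deterministic guarantee in Theorem 1.2 is a natural extension of these methods and of the analysis of concave returns by Devanur and Jain [2012]. We do not count it as a main contribution, but we need it and its potential function.

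For one slot and unit capacities, Fahrbach et al. [2022] broke the $\frac12$ barrier. The ratio has since risen to $0.5368$ [Blanc and Charikar 2021], $0.556$ [Huang et al. 2026] and $0.6$ [Farhadi and Hajiaghayi 2026]. These analyses also account for arrivals below a weight threshold. They serve one advertiser at a time, and we do not improve their constants.

Our hard instances are block versions of the upper-triangular instance of Karp et al. [1990]. The case $r=1$ of Theorem 1.2 parallels the $\frac12$ barriers for SWM with online items. That barrier is computational in [Kapralov et al. 2013], and an unconditional version by Udwani and Wajc is reported in [Farhadi and Hajiaghayi 2026]. Panigrahi and Zhang [2026] use a potential argument on a modified triangular instance to show that AdWords with general bids has ratio below $1-\frac1e$.

Online vector balancing against an oblivious adversary was developed by Alweiss et al. [2021], Liu et al. [2022] and Kulkarni et al. [2024]. We use the idea of Aden-Ali [2026] of coupling three stationary Gaussian walks; see also [Altschuler and Tikhomirov 2026]. Rounding by repeated halving goes back to Lovász et al. [1986].

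## 2. DEFINING THE BALANCED TOURNAMENT

We write $|v|$ for the Euclidean norm of a vector, and $\|X\|_4=(\mathbb EX^4)^{1/4}$ for a random variable. The construction and part (a) of the next lemma follow Aden-Ali [2026]. We give a full proof because we also need part (b).

**LEMMA 2.1.** *Let $v_1,v_2,\dots\in\mathbb R^A$ be a fixed finite sequence with $|v_t|\le\lambda\le1$. One can choose signs $\chi_t\in\{\pm1\}$ online, with $\mathbb E\chi_t=0$, so that:*

*(a) $\|\sum_{t\in I}\chi_tv_{t,a}\|_4\le8$ for every interval $I$ and coordinate $a$;*

*(b) $\|\sum_t\alpha_t\chi_t\|_4\le2(\sum_t\alpha_t^2)^{1/2}+3\lambda\sum_t|\alpha_t|$ for all fixed reals $\alpha_t$.*

PROOF. Start three walks $W^1,W^2,W^3$ at standard Gaussian vectors. When $v$ arrives, a walk at $x$ moves to $x\pm v$ with probability
$$p^\pm(x)=\tfrac13\min\{1,\exp(\mp\langle x,v\rangle-|v|^2/2)\},$$
and otherwise stays. This is a Metropolis step for the standard Gaussian, so each walk remains standard Gaussian. We have $p^\pm\le\frac13$. Also $p^++p^-\ge\frac13$: either one of the minima equals $1$, or the sum is at least $\frac23e^{-1/2}$.

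Given the past, we couple the three steps $\chi^j\in\{-1,0,1\}$ so that their sum is $\pm1$. The marginals admitting such a coupling form a convex set. We may therefore assume that each pair $(p^+,p^-)$ is $(\frac13,0)$, $(0,\frac13)$ or $(\frac13,\frac13)$. Suppose $\nu$ walks are of the last, two-sided kind. First put total probability $\nu/6$ on nonconstant patterns without zeros, giving each one-sided walk its permitted sign:

- For $\nu=1$, use one such pattern.
- For $\nu=2$, use one in which the two-sided walks disagree.
- For $\nu=3$, use two opposite patterns with probability $\frac14$ each.

No marginal is exceeded. The unused marginal probabilities total $1+\nu/3-3\nu/6=1-\nu/6$, and we put them on patterns with one nonzero entry. This completes the coupling. Output $\chi_t=\chi^1+\chi^2+\chi^3$.

By the symmetry $x\mapsto-x$, we have $\mathbb E\chi_t=0$. The sum in (a) telescopes to six standard Gaussian variables, and $6\cdot3^{1/4}\le8$.

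For (b), note that $|p^+(x)-p^-(x)|\le\frac23|\langle x,v\rangle|$. So $d_t=\mathbb E[\chi_t\mid\text{past}]$ satisfies $\|d_t\|_4\le2\cdot3^{1/4}\lambda\le3\lambda$. By the Azuma–Hoeffding inequality, the martingale $\sum_t\alpha_t(\chi_t-d_t)$ exceeds $u(\sum\alpha_t^2)^{1/2}$ in absolute value with probability at most $2e^{-u^2/2}$. Its fourth moment is therefore at most $16(\sum\alpha_t^2)^2$. The triangle inequality gives (b). $\square$

Now suppose each page has a list of $m=2^L$ *candidates*, and that all lists are fixed in advance. A candidate is a configuration in which some slots are *marked*. Repeated candidates are treated as distinct. Let $x_a(C)$ be the number of marked slots of $a$ in $C$, divided by $n_a$, and assume $|x(C)|\le\varepsilon$.

*Definition 2.2 (Balanced Tournament).* Fix $0<\lambda\le1/20$. For each $i=1,\dots,L$, keep an independent copy of the procedure of Lemma 2.1 across all pages. On each page, play rounds $i=L,\dots,1$. In round $i$, pair up the $2^i$ remaining candidates in list order. For a pair $(C,C')$, give copy $i$ the vector
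$$\lambda2^{-i/2}\,\frac{x(C)-x(C')}{2\varepsilon}.$$
Keep $C$ if the sign is $+1$, and $C'$ otherwise. The last candidate left is the *winner*.

A *selection* $\theta$ for advertiser $a$ assigns a fixed number in $[0,1]$ to each marked slot of $a$ in each candidate. Let $\theta(C)\le\varepsilon$ be the sum of these numbers in $C$, divided by $n_a$. Define
$$y(\theta)=\frac1m\sum_{\text{all candidates }C}\theta(C),\qquad Y(\theta)=\sum_{\text{winners }C}\theta(C).$$

**LEMMA 2.3.** *Every selection satisfies $\mathbb EY(\theta)=y(\theta)$ and*
$$\|Y(\theta)-y(\theta)\|_4\le5\varepsilon/\lambda+20\lambda\,y(\theta).$$
*If $\theta$ is the indicator of all marked slots of $a$ on an interval of pages, then $\|Y(\theta)-y(\theta)\|_4\le40\varepsilon/\lambda$.*

PROOF. Let $Y_i$ be $2^{-i}$ times the sum of $\theta(C)$, over all pages, of the $2^i$ candidates remaining at that stage. Then $Y_L=y(\theta)$, $Y_0=Y(\theta)$, and
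$$Y_{i-1}-Y_i=\sum_{\text{pairs in round }i}\chi\cdot2^{-i}\big(\theta(C)-\theta(C')\big).$$
Condition on the randomness of copies $L,\dots,i+1$. The input of copy $i$ is then fixed, so Lemma 2.1 applies with norm bound $\lambda2^{-i/2}$. In particular, the difference has mean zero.

For the indicator of an interval, part (a) gives $\|Y_{i-1}-Y_i\|_4\le16\cdot2^{-i/2}\varepsilon/\lambda$. Since $\sum_{i\ge1}2^{-i/2}\le2.5$, the last claim follows.

For general $\theta$, each coefficient has absolute value at most $2^{-i}\varepsilon$, and the absolute values sum to at most $Y_i$. By part (b), the conditional norm of the difference is at most
$$2^{-i/2}\big(2\sqrt{\varepsilon Y_i}+3\lambda Y_i\big)\le2^{-i/2}(\varepsilon/\lambda+4\lambda Y_i).$$
Let $\Gamma=\max_i\|Y_i-y(\theta)\|_4$. Removing the conditioning and summing over rounds gives $\Gamma\le2.5\varepsilon/\lambda+10\lambda(y(\theta)+\Gamma)$. As $10\lambda\le\frac12$, the bound follows. $\square$

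## 3. PAGES OF UNRESTRICTED SIZE

This section proves Theorem 1.2 and introduces the instances used again in Section 5.

### 3.1. Algorithm and Analysis

For $w>0$, let $Y_a(w)$ be the number of slots of weight at least $w$ given to $a$, divided by $n_a$. With $M(y)=\min\{y,1\}$,
$$\mathrm{ALG}=\sum_an_a\int_0^\infty M(Y_a(w))\,dw.\tag{1}$$
Let $J$ be a nonnegative integer random variable with $\Pr[J\ge j]=(r/(r+1))^j$, and put
$$U(y)=\mathbb E\,M(y+J/r),\qquad H(y)=U(y)-M(y).$$
The function $U$ is concave, nondecreasing and $1$-Lipschitz, and $U(0)=\rho_r$. Conditioning on whether $J=0$ gives
$$H(y)=r\big(U(y+1/r)-U(y)\big).\tag{2}$$
Thus $H$ is nonincreasing, with values in $[0,\rho_r]$. It is $1$-Lipschitz, being a difference of nondecreasing $1$-Lipschitz functions.

On each page, the algorithm chooses the configuration that maximizes the resulting value of
$$\Phi=\sum_an_a\int_0^\infty\big(U(Y_a(w))-\rho_r\big)\,dw.$$

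**LEMMA 3.1.** *This algorithm is $\rho_r$-competitive when the capacity ratio is at least $r$.*

PROOF. Fix an optimal solution, and call a slot *retained* if it is among the at most $n_a$ slots that count for its advertiser. Let $o_{p,a}(w)\le1/r$ be the number of retained slots of $a$ on page $p$ with weight at least $w$, divided by $n_a$. Then $o_a(w)=\sum_po_{p,a}(w)\le1$.

Let $Y_a$ denote the final loads. By (2) and concavity, the optimal configuration of page $p$ would have raised $\Phi$ by at least $\sum_an_a\int o_{p,a}H(Y_a)$. The algorithm gains at least as much. Summing over pages and using (1),
$$\mathrm{ALG}=\Phi+\sum_an_a\int\big(\rho_r-H(Y_a)\big)\ge\sum_an_a\int o_a\big(H(Y_a)+\rho_r-H(Y_a)\big)=\rho_r\mathrm{OPT}.\quad\square$$

### 3.2. Random Block Instances

Fix integers $k,K\ge2$ and $T$. Take $N$ advertisers of capacity $r$, where $kK^T$ divides $N$. All start *live*. There are $T$ phases, divided into consecutive *epochs*.

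- When an epoch starts, the live advertisers are split uniformly at random into a numbered list of *blocks* of size $k$.
- In each phase, the live blocks are divided, in numerical order, into groups of $K$. For each group, $r$ pages with $k$ slots arrive. A configuration picks a subset of one block of the group and gives each member one slot of weight $1$.
- When the phase ends, one uniformly random block of each group *retires*, independently of everything else.

These are PA-Dep instances of type $(r,k)$. Serving the retiring blocks shows that
$$\mathrm{OPT}\ge rN\big(1-(1-1/K)^T\big).\tag{3}$$
By Yao's principle it suffices to bound the expected value of a deterministic algorithm. By free disposal, we may assume that it serves a whole block on every page.

### 3.3. Proof of Theorem 1.2

Lemma 3.1 gives the first claim. For the second, let each epoch be one phase. Write $Y_a=Y_a(1)$ and consider
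$$\Lambda=\sum_{a\text{ live}}U(Y_a)+\sum_{a\text{ retired}}M(Y_a).$$
Initially $\Lambda=N\rho_r$, and at the end $\Lambda\ge\mathrm{ALG}/r$.

Consider a phase that starts with $N'$ live advertisers, and let $\bar H$ be their average of $H(Y_a)$. By (2), the $r$ pages of a group raise $\Lambda$ by at most $\max_S\sum_{a\in S}H(Y_a)$. Here $S$ ranges over the blocks of the group, and the loads are those at the start of the phase. Each such sum is subgaussian with mean $k\bar H$ and variance proxy $k/4$, by Hoeffding's [1963] bound for sampling without replacement. The expected maximum is therefore at most $k\bar H+\sqrt{k\ln K/2}$. There are $N'/(kK)$ groups.

The pages of the phase raise $\sum_aY_a$ by $N'/K$. Since $H$ is $1$-Lipschitz, the retirements then lower $\Lambda$ by at least $(N'\bar H-N'/K)/K$ in expectation. The expected net increase in the phase is at most
$$\frac{N'}K\left(\frac1K+\sqrt{\frac{\ln K}{2k}}\right).$$
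The numbers $N'/K$ count the retiring advertisers, so they sum to at most $N$. Take $K=k$, compare with (3), and let $T\to\infty$. $\square$

## 4. PAGES THAT SERVE FEW ADVERTISERS

In this section we assume only that every configuration satisfies
$$\sum_a(|C_a|/n_a)^2\le\varepsilon^2\tag{4}$$
for a known $\varepsilon$ with $0<\varepsilon\le\frac12\cdot10^{-8}$. Instances of type $(r,k)$ satisfy (4) with $\varepsilon=\sqrt k/r$. Set
$$b_0=10^8\varepsilon,\qquad\rho=1-\tfrac1e-2b_0^2,\qquad\lambda=1/20000,$$
and let $m$ be the power of two with $1/b_0\le m<2/b_0$. Note that $b_0\le\frac12$ and $\rho>0$.

### 4.1. Discounts

For $y\ge0$ and $b>0$, write $\bar y=\min\{y,1\}$ and define
$$h(y)=\frac{e^{\bar y}-1}{e},\qquad D(y,b)=\frac{b^3}{6(b+|1-y|)^2},\qquad s=\frac b{b+|1-y|}.$$
The function $h$ is the usual exponential discount. The function $D$ will bound the loss from a rounding error of size about $b$. Differentiation gives
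$$\partial_yD=\begin{cases}s^3/3&y<1\\-s^3/3&y>1,\end{cases}\qquad0\le\partial_bD=\frac{s^2}2-\frac{s^3}3\le\frac16.$$

For each advertiser $a$ and *level* $w>0$ we keep a load $y$, a disorder $z$ and a discount $\beta$, all initially zero. We always set $b=\max\{b_0,z/20\}$.

To *pour* a slot of $a$ with weight $w_0$, we feed mass $1/(mn_a)$ continuously into every level of $a$. The mass is *high* at levels $w\le w_0$ and *low* at the others. While $\beta<\rho$, a level evolves as follows.

- High mass raises $y$ at rate $1$, and raises $\beta$ at rate $h'(y)-\partial_yD(y,b)$.
- Low mass raises $z$ at rate $1$ if $z<y$. It has no effect if $z=y$.

Once $\beta=\rho$, the level is *frozen* and never changes again.

**LEMMA 4.1.** *The discount $\beta$ never decreases. At all times, $0\le z\le y<2$ and $\bar y/30\le\beta\le y$.*

PROOF. The rate for $\beta$ is $e^{y-1}-s^3/3\in[\frac1e-\frac13,1]$ when $y<1$, and $s^3/3\in[0,\frac13]$ when $y>1$. Since $\frac1e-\frac13>\frac1{30}$, only $y<2$ needs proof.

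The parameter $b$ never decreases, and $s$ increases with $b$. So the value of $s$ at load $1+u$ is at least its earlier value at load $1-u$. If $y$ reached $2$, we would have $\beta\ge h(1)=1-\frac1e>\rho$, which is impossible. $\square$

### 4.2. PD-Tour and Main Theorem

Let $\Pi_a=\int_0^\infty\beta_{a,w}\,dw$ be the current *price* of advertiser $a$. The integrand is a step function of $w$ with finitely many steps, and it vanishes above the largest weight seen. On each page, PD-Tour does the following.

1. Perform $m$ *steps*. In each step:
   - (a) Choose a configuration $C$ that maximizes the *score* $\sum_a\sum_{j\in C_a}(\rho w_j-\Pi_a)^+$, where $w_j$ is the weight of slot $j$. Break ties deterministically.
   - (b) Mark the slots with a positive term, and append $C$ to the list of candidates.
   - (c) Pour the marked slots one at a time.
2. Run the balanced tournament, and allocate the page according to the winner.

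The candidates depend only on the input, and not on the outcomes of earlier tournaments. Lemma 2.3 therefore applies.

**THEOREM 4.2.** *Under (4), with $0<\varepsilon\le\frac12\cdot10^{-8}$, PD-Tour is $(1-\frac1e-2\cdot10^{16}\varepsilon^2)$-competitive.*

### 4.3. Primal-Dual Analysis

We split the scores among the levels. A marked slot of $a$ *charges* level $(a,w)$ the amount
$$\frac{\rho\cdot\mathbf 1[\text{the slot is high at }w]-\beta^-}{mn_a},$$
where $\beta^-$ is the discount of that level at the start of the step. Let $G_{a,w}$ be the total charge. Integrating over $w$ gives
$$\sum_an_a\int_0^\infty G_{a,w}\,dw=\frac1m\sum_{\text{steps}}\text{score}.\tag{5}$$

Fix one level. In the next three lemmas, $y,z,b,\beta,G$ denote its final values, except inside integrals along its evolution. Put $D_0=D(0,b_0)\le b_0^3/6$. The first lemma shows that low mass pays for the growth of $b$.

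**LEMMA 4.3.** $\beta+G\le\bar y-D(y,b)+D_0-b_0^2y/2$.

PROOF. Define $Q=\int\bar y\,dz$ and $R=\int\partial_bD\,db\ge0$, both along the evolution. By the chain rule, at every moment
$$\beta=h(y)-D(y,b)+D_0+R,\tag{6}$$
with $R$ taken up to that moment.

A step pours mass at most $\varepsilon/m\le b_0^2/2$. Replacing $\beta^-$ in the charges by the running discount therefore lowers $G$ by at most $b_0^2\beta/2\le b_0^2y/2$. After this replacement, mass poured after freezing contributes at most zero. Low mass poured before freezing contributes at most $-\int\beta\,dz\le-Q/30$, by Lemma 4.1. Hence
$$G\le\int(\rho-\beta)\,dy-Q/30+b_0^2y/2.$$

By (6), and since $D$ increases with $b$, the discount at load $u$ was at least $h(u)-D(u,b)$, with $b$ the final value. Also $\int_0^y(1-\frac1e-h(u))\,du=\bar y-h(y)$. Adding (6) to the bound on $G$, we obtain
$$\beta+G\le\bar y-D(y,b)+D_0+R+\int_0^yD(u,b)\,du-\frac Q{30}-\frac32b_0^2y.\tag{7}$$

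*Bounding $R$.* The parameter $b$ moves only while $b=z/20\le y/20$, and then $db=dz/20$. At such a moment, if $y\ge\frac12$ then $\partial_bD\le\frac16\le\bar y/3$. If $y<\frac12$ then $s\le2b\le y/10$, and again $\partial_bD\le s^2/2\le\bar y/3$. So $R\le Q/60$.

*Bounding the integral.* We have $\int_0^\infty D(u,b)\,du\le b^2/3$. For $u\le\frac12$ we also have $D(u,b)\le\frac23b^3\le b^2$, since $b\le\frac12$. Therefore
$$\int_0^yD(u,b)\,du\le b^2\bar y\le b_0^2y+z^2/400.$$
Lemma 4.1 gives $\bar y\ge z/2$ at all times. Thus $Q\ge z^2/4$, and $z^2/400\le Q/100$.

Since $\frac1{60}+\frac1{100}\le\frac1{30}$, substituting both bounds into (7) proves the lemma. $\square$

Let $\theta$ assign to each marked slot of $a$ the fraction of it that was poured into this level as high mass before freezing. This is a selection that depends only on the input. It satisfies $y(\theta)=y$ and $Y(\theta)\le Y_a(w)$.

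**LEMMA 4.4.** $\|Y(\theta)-y\|_4\le b/25$.

PROOF. Let $\tau'$ be the moment of freezing, or the end of the input if the level never freezes. Let $\tau\le\tau'$ be the last moment at which disorder equals load, and call their common value $z_0$. Such a moment exists because both are continuous and start at zero. The high mass poured before $\tau$ is $z_0$. All low mass poured between $\tau$ and $\tau'$ raises the disorder, so it totals $z-z_0$.

Let $I$ be the possibly empty interval of pages strictly between the pages being processed at $\tau$ and at $\tau'$. Write
$$\theta=\mathbf 1_I+\theta^+-\theta^-.$$
Here $\mathbf 1_I$ selects all marked slots of $a$ in $I$, the selection $\theta^+$ is $\theta$ restricted to pages outside $I$, and $\theta^-$ selects the low marked slots in $I$. A page pours mass at most $\varepsilon$. So $y(\theta^+)\le z_0+2\varepsilon$ and $y(\theta^-)\le z-z_0$. Applying Lemma 2.3 to the three selections,
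$$\|Y(\theta)-y\|_4\le\frac{50\varepsilon}\lambda+20\lambda(z+2\varepsilon)\le\frac{51\varepsilon}\lambda+\frac z{1000}\le\frac{b_0}{50}+\frac b{50}\le\frac b{25}.\quad\square$$

**LEMMA 4.5.** $\mathbb E\,M(Y_a(w))\ge\beta+G$.

PROOF. Write $Y=Y(\theta)$. It suffices to show that $\mathbb EM(Y)\ge\beta+G$.

If $y\le1/m$, then $Y\le my\le1$, so $\mathbb EM(Y)=y$. Also $D(y,b)\ge D_0$ in this case, and Lemma 4.3 gives the claim.

If $y>1/m$, then $y>b_0/2$ and $D_0\le b_0^2y/2$. By Lemma 4.3, it remains to prove $\mathbb EM(Y)\ge\bar y-D(y,b)$. Put $\xi=Y-y$ and $x=|1-y|$. For $y\le1$ we have $M(Y)=Y-(\xi-x)^+$, and for $y>1$ we have $M(Y)=1-(-\xi-x)^+$. Since $\mathbb E\xi=0$, in both cases
$$\mathbb EM(Y)\ge\bar y-\mathbb E(|\xi|-x)^+.$$
Apply the inequality $(t-u)^+\le4t^3/(27u^2)$ with $t=b+|\xi|$ and $u=b+x$. By Lemma 4.4 and Minkowski's inequality,
$$\mathbb E(|\xi|-x)^+\le\frac4{27}\cdot\frac{(26/25)^3\,b^3}{(b+x)^2}\le D(y,b),$$
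because $(26/25)^3<9/8$. $\square$

PROOF OF THEOREM 4.2. Let $\Pi_a$ denote the final prices. By (1), (5) and Lemma 4.5,
$$\mathbb E[\mathrm{ALG}]\ge\sum_an_a\Pi_a+\frac1m\sum_{\text{steps}}\text{score}.$$
Prices never decrease, and every step on page $p$ could have chosen the optimal configuration of that page. So each of these $m$ scores is at least the sum of $\rho w_j-\Pi_a$ over the slots of page $p$ retained by the optimum. Advertiser $a$ retains at most $n_a$ slots in total. The second term above is therefore at least $\rho\,\mathrm{OPT}-\sum_an_a\Pi_a$. $\square$

*The right inequality of Theorem 1.1.* If $k\ge r$, use Lemma 3.1. The inequality $(1+1/r)^{r+1/2}\ge e$ gives $\rho_r\ge1-\frac1e-\frac1{2er}$. If $k<r$, use Theorem 4.2 with $\varepsilon=\sqrt k/r$. When this $\varepsilon$ exceeds $\frac12\cdot10^{-8}$, we have $4\cdot10^{16}k/r^2>1$ and there is nothing to prove.

## 5. TIGHTNESS FOR EVERY PAGE SIZE

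We return to the instances of Section 3.2. Let $K$ be a multiple of $2r$, let $T\ge K$, and let each epoch consist of $K/(2r)$ phases. Write $\ell_a$ for the number of slots received by $a$. The pages of a phase raise the average of $\ell_a$ over live advertisers by exactly $r/K$, and retirements preserve this average in expectation. So each epoch adds $\frac12$ in expectation, and the expected average after phase $K$ is $r$.

### 5.1. Loads Must Spread

**LEMMA 5.1.** *Fix $r,k,K,T$, and let $N\to\infty$. For every algorithm, with probability tending to $1$, the average of $|\ell_a-r|$ over live advertisers after phase $K$ is at least $\sqrt k/5000$ if $32\le k\le r$, and at least $1/50$ if $k=2$.*

PROOF. After $j\le2r$ epochs, put $x_a=\ell_a-j/2$. These numbers are bounded independently of $N$. Below, $o(1)$ denotes a quantity that tends to zero in probability, uniformly over algorithms. We use two consequences of Chebyshev's inequality.

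(i) After each epoch, the average of $x_a$ over live advertisers is $o(1)$. Indeed, in each phase the retirements are independent across $\Theta(N)$ groups.

(ii) Condition on the state at the start of an epoch. Let $X_1,\dots,X_k$ be independent samples from the empirical distribution of the live $x_a$. Let $f$ be a function of the $k$ initial values of a block, bounded independently of $N$. Then the average of $f$ over the blocks that survive the epoch is $\mathbb Ef(X_1,\dots,X_k)+o(1)$. Indeed, the numbers of the surviving blocks are independent of their contents. So the survivors are $\Theta(N)$ disjoint uniformly random $k$-sets, and the values in any two of them are within total variation distance $O(k^2/N)$ of independent samples.

During an epoch, all members of a block $S$ move by the same amount $\delta_S$, which is an integer minus $\frac12$. In particular $|\delta_S|\ge\frac12$. By (i) and (ii), the average of $\delta_S$ over surviving blocks is $o(1)$.

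Let $\sigma=\sqrt k$ and use the Huber function
$$\psi(x)=\max_{|t|\le\sigma}(tx-t^2/2).$$
It equals $x^2/2$ for $|x|\le\sigma$, and $\sigma|x|-\sigma^2/2$ otherwise. It is even and convex, with $(\psi')^2\le2\psi$ and $\psi(x/2)\ge\psi(x)/4$. Let $\Psi$ and $\Psi^+$ be the averages of $\psi(x_a)$ over live advertisers before and after an epoch.

*Claim A: $\Psi^+\ge\Psi/4-o(1)$.* Two members of a block keep their difference $d$. By convexity and evenness, the average of their new $\psi$-values is at least $\psi(d/2)$. By (ii), Jensen's inequality and (i),
$$\Psi^+\ge\mathbb E\psi\Big(\frac{X_1-X_2}2\Big)-o(1)\ge\mathbb E\psi(X_1/2)-o(1)\ge\Psi/4-o(1).$$

*Claim B: if $k\ge32$ and $\Psi\le k/1024$, then $\Psi^+\ge\Psi+13/1024-o(1)$.* Let $\mu=\mathbb E\psi'(X_1)$. Then $|\mu|\le\sigma$ and $\mu^2\le2\Psi$. Define
$$g=\inf_{|\delta|\ge1/2}\left\{\frac1k\sum_i\big(\psi(X_i+\delta)-\psi(X_i)\big)-\mu\delta\right\}.$$
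The inequality $\psi(u)\pm\mu u\ge-\mu^2/2$, applied at $u=X_i+\delta$ and at $u=X_i$, gives
$$g\ge-\frac1k\sum_i\big(2\psi(X_i)+\mu^2\big).\tag{8}$$
Taking $\delta=\frac12$ bounds $g$ from above, so (ii) applies to $g$. Since the $\delta_S$ average to $o(1)$, we get $\Psi^+-\Psi\ge\mathbb Eg-o(1)$, whatever the algorithm does.

Let $Z=\frac1k\sum_i\psi'(X_i)-\mu$, so that $\mathbb EZ^2\le2\Psi/k$. Call the sample *good* if $|Z|\le\sigma/8$ and at least half of the $X_i$ satisfy $|X_i|\le\sigma/2$. Let $\kappa$ be the Huber function with $\sigma/2$ in place of $\sigma$. The quantity $\psi(x+\delta)-\psi(x)-\psi'(x)\delta$ is always nonnegative, and it is at least $\kappa(\delta)$ when $|x|\le\sigma/2$. For a good sample, the expression in braces is therefore at least $\kappa(\delta)/2-|Z||\delta|$.

Taking $|t|=4|Z|$ in the definition of $\kappa$ shows that $\kappa(\delta)/4\ge|Z||\delta|-2Z^2$. Also $\kappa(\delta)\ge\frac18$ when $|\delta|\ge\frac12$. Hence a good sample has
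$$g\ge\tfrac1{32}-2Z^2.\tag{9}$$

Next, given the value of any one $X_i$, the sample is bad with probability at most $3/k$. There are two ways to fail.

- We have $\Pr[|X_1|>\sigma/2]\le8\Psi/k\le\frac18$. The number of such entries among the other $k-1$ has mean and variance at most $k/8$. It exceeds $k/2-1\ge3k/8$ with probability at most $2/k$.
- The given entry contributes at most $2\sigma/k\le\sigma/16$ to $|Z|$. The remaining contribution has mean zero and variance at most $2\Psi/k\le1/512$. It exceeds $\sigma/16$ in absolute value with probability at most $1/k$.

Each summand in (8) depends on one entry and has mean at most $4\Psi$. Using (9) on good samples and (8) on bad ones,
$$\mathbb Eg\ge\frac{1-3/k}{32}-\frac{4\Psi}k-\frac3k\cdot4\Psi\ge\frac{29-16}{1024}.$$
This proves Claim B.

Now let $32\le k\le r$. Apply Claim B when $\Psi\le k/1024$, and Claim A otherwise. By induction, with probability tending to $1$, we have $\Psi\ge\min\{j/100,\,k/5000\}$ after $j$ epochs. At $j=2r$ the minimum is $k/5000$. Since $\psi(x)\le\sigma|x|$, the average of $|x_a|=|\ell_a-r|$ is at least $\sqrt k/5000$.

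Finally, let $k=2$. After $2r-1$ epochs every $|x_a|$ is at least $\frac12$, so $\Psi\ge\frac18$. By Claim A, the average of $|x_a|$ one epoch later is at least $1/(32\sqrt2)-o(1)$, and $1/(32\sqrt2)>1/50$. $\square$

### 5.2. The Left Inequality of Theorem 1.1

Given $r\ge1$ and $k\ge2$, put $q=\min\{k,r\}$. Use blocks of size $q$ if $q\ge32$, and of size $2$ otherwise. In both cases the instances have type $(r,k)$. By Lemma 5.1, for large $N$ the expected average of $|\ell_a-r|$ after phase $K$ is at least $\sqrt q/6000$.

Let $F_t$ be the expected average of $M(\ell_a/r)$ over the advertisers who are live after phase $t$. Retirement is uniform, so $F_t$ is also the expected average over those who retire in phase $t$. For the same reason $F_t$ is nondecreasing, and $F_t\le\min\{t/K,1\}$. Therefore
$$\frac{\mathbb E[\mathrm{ALG}]}{rN}\le\sum_{t=1}^T\frac1K\Big(1-\frac1K\Big)^{t-1}F_t+\Big(1-\frac1K\Big)^T.$$

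After phase $K$ the expected average load is $r$. The identity $M(u)=(u+1-|u-1|)/2$ then gives $F_K\le1-\Delta$, where $\Delta=\sqrt q/(12000\,r)$. By monotonicity, $F_t\le\min\{t/K,1-\Delta\}$ for all $t\le K$.

Compare with (3), and let $T\to\infty$ and then $K\to\infty$, taking $N$ large enough each time. We obtain
$$\rho^*(r,k)\le\int_0^1e^{-u}\min\{u,1-\Delta\}\,du+\int_1^\infty e^{-u}\,du\le1-\frac1e-\frac{\Delta^2}{2e}.$$
Since $\Delta^2/(2e)\ge10^{-9}q/r^2$, the proof of Theorem 1.1 is complete. $\square$

## 6. SWM WITH ONLINE BIDDERS

In this problem, introduced in [KMY], item $a$ has $n_a$ copies. Bidders arrive online with normalized monotone submodular valuations over the copies, and copies of the same item are interchangeable. An arriving bidder may be given unassigned copies or copies taken from earlier bidders.

**COROLLARY 6.1.** *Let $r,k\ge1$ be known integers. Suppose each bidder may receive at most $k$ distinct items, and at most $n_a/r$ copies of item $a$. Against the best allocation obeying these limits, there is a deterministic $\rho_r$-competitive algorithm, and a randomized algorithm with ratio $1-\frac1e-O(\min\{k,r\}/r^2)$.*

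PROOF. We use the reduction of [KMY]. Items become advertisers, and bidders become pages. Each permitted bundle is a configuration with one slot per copy. The weights of these slots are the marginal values of the copies in a fixed order, so they sum to the value of the bundle. This instance has type $(r,k)$, and its optimum is at least the optimal welfare.

Run either algorithm, and keep the copies of item $a$ with the bidders who own its $n_a$ heaviest slots, breaking ties in favor of earlier slots. A displaced slot never returns, so copies move only to the arriving bidder. By submodularity, each bidder values what she keeps at no less than the sum of its weights. The welfare is therefore at least ALG. $\square$

Our lower bounds are for page-based allocation only. In SWM a bidder can hold several alternative bundles at once, so they do not transfer, and we leave the optimal ratio for that problem open.

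## REFERENCES

ADEN-ALI, I. 2026. Optimal online discrepancy minimization in linear time. arXiv:2607.04388.

ALTSCHULER, D. J. AND TIKHOMIROV, K. 2026. Online Beck–Fiala down to logarithmic sparsity. arXiv:2607.14238.

ALWEISS, R., LIU, Y. P., AND SAWHNEY, M. 2021. Discrepancy minimization via a self-balancing walk. In *STOC*.

BLANC, G. AND CHARIKAR, M. 2021. Multiway online correlated selection. In *FOCS*.

DEVANUR, N. R., HUANG, Z., KORULA, N., MIRROKNI, V. S., AND YAN, Q. 2016. Whole-page optimization and submodular welfare maximization with online bidders. *ACM Trans. Econ. Comput. 4*, 3.

DEVANUR, N. R. AND JAIN, K. 2012. Online matching with concave returns. In *STOC*.

FAHRBACH, M., HUANG, Z., TAO, R., AND ZADIMOGHADDAM, M. 2022. Edge-weighted online bipartite matching. *J. ACM 69*, 6.

FARHADI, A. AND HAJIAGHAYI, M. 2026. A 0.6-competitive algorithm for edge-weighted online bipartite matching with free disposal. arXiv:2611.06896.

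FELDMAN, J., KORULA, N., MIRROKNI, V. S., MUTHUKRISHNAN, S., AND PÁL, M. 2009. Online ad assignment with free disposal. In *WINE*.

FENG, Y. AND NIAZADEH, R. 2022. Batching and optimal multi-stage bipartite allocations. arXiv:2211.16581.

HOEFFDING, W. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc. 58*, 13–30.

HUANG, Z., PATTON, K., YANG, P., AND ZHAO, J. 2026. Online correlated exponential clocks. arXiv:2611.11133.

KALYANASUNDARAM, B. AND PRUHS, K. 2000. An optimal deterministic algorithm for online b-matching. *Theor. Comput. Sci. 233*, 319–325.

KAPRALOV, M., POST, I., AND VONDRÁK, J. 2013. Online submodular welfare maximization: Greedy is optimal. In *SODA*.

KARP, R. M., VAZIRANI, U. V., AND VAZIRANI, V. V. 1990. An optimal algorithm for on-line bipartite matching. In *STOC*.

[KMY] KORULA, N., MIRROKNI, V., AND YAN, Q. Page-based ad allocation and submodular welfare maximization with online bidders. Manuscript.

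KULKARNI, J., REIS, V., AND ROTHVOSS, T. 2024. Optimal online discrepancy minimization. In *STOC*.

LIU, Y. P., SAH, A., AND SAWHNEY, M. 2022. A Gaussian fixed point random walk. In *ITCS*.

LOVÁSZ, L., SPENCER, J., AND VESZTERGOMBI, K. 1986. Discrepancy of set-systems and matrices. *European J. Combin. 7*, 151–160.

NIAZADEH, R. AND UDWANI, R. 2026. Modern primal-dual frameworks for prior-free online resource allocation. arXiv:2606.15501.

PANIGRAHI, D. AND ZHANG, I. 2026. The competitive ratio of online budgeted allocation is strictly smaller than $1-1/e$. arXiv:2610.41136.
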